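# Propagation of Gaussian Localization for the Hard Sphere Boltzmann Equation under a Prodi–Serrin Condition on the Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inhomogeneous hard sphere Boltzmann equation on $\mathbb T^3$ or $\mathbb R^3$. The data are continuous, of any size, of finite mass and energy, and bounded by a gaussian in the velocity. We prove that gaussian localization propagates, and the solution continues, over any finite time interval on which the mass density lies in a scale critical space $L^s_tL^p_x$, with $2/s+3/p=1$ and $p>3$. Nothing is assumed about the local energy, the local entropy, vacuum or derivatives. On $\mathbb R^3$, for data which are also gaussian localized in position, we treat infinite times. If the above norm is finite on the lifespan, or if the density stays bounded in one $L^p$ with $p>3$, then the solution is global, remains below a travelling Maxwellian, and scatters.

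## Section 1. Introduction, Notation, Preliminaries

Carlen and Soffer [CS] studied how polynomial, exponential and gaussian localization behave under the rescaled convolution map. They pointed to the gaussian case for the Boltzmann kernel as a problem with important consequences for asymptotic stability. Here we take up that problem for the spatially inhomogeneous gas of hard spheres.

In this setting localization and regularity are one question, since the local solution can be continued for as long as it has a uniform gaussian upper bound. Such a bound is also what is required of the solution in the long time derivation of the equation from particle dynamics [DHM].

For spatially homogeneous solutions the problem is settled. Polynomial bounds are due to Carleman [Car], gaussian moments to Bobylev [Bob], and pointwise gaussian bounds to Gamba, Panferov and Villani [GPV]. Zhu [Zhu] has obtained unconditional pointwise bounds in one space dimension. On $\mathbb R^3$, global gaussian bounds are known near vacuum and near travelling Maxwellians of small mass [IlS, BGGL].

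For general large data in three dimensions the known results are conditional. Theorem 3 of [GPV] assumes a lower bound on the density, a bound on $f$, and a gaussian moment bounded uniformly in space and time. The relaxation theorems of [DV, GMM] assume uniform Sobolev bounds. He, Jiang, Kim, Lee and Park [HJKLP] replace these by a weighted tail condition on a global solution. For cutoff kernels much harder than hard spheres, blow-up is studied in [JSWZZ].

Without angular cutoff, Imbert and Silvestre [IS] derive smoothness from pointwise bounds on the mass, energy and entropy densities, in the absence of vacuum; see also [GHS]. In that setting Imbert, Mouhot and Silvestre ask whether gaussian bounds propagate, and suggest that conditions of Prodi–Serrin type on the three densities might suffice [IMS, Remarks 1.1 and Section 1.7].

We show that for hard spheres a Prodi–Serrin condition on the mass density alone is enough. The exponents are those of the Navier–Stokes equations [Pro, Ser], for the following reason. On $\mathbb R^3$ the map
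$$f\mapsto \mu^{-2}f(\mu^2t,\mu x,v/\mu)$$
preserves the equation and the total kinetic energy. It sends the density to $\mu\rho(\mu^2t,\mu x)$, which is the scaling of a Navier–Stokes velocity field. We know of no earlier criterion for hard spheres which is scale critical and involves only $\rho$.

The main difficulty is that the equation has no smoothing. Thus $f$ must be followed along single trajectories, about which an $L^p$ bound on $\rho$ says nothing. Our strategy is this: *in a weighted $L^8$ norm, collisions between particles of very different speeds are absorbed by the loss term, and the other collisions see the density only through its averages over cones of trajectories.* Conservation of energy controls the wide part of a cone, and the hypothesis on $\rho$ controls its tip. This gives polynomial localization, which we then upgrade to gaussian localization. Infinite times are reduced to finite ones by a change of variables that preserves the Prodi–Serrin norm.

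We now fix the notation. Let $\Omega$ be $\mathbb T^3=\mathbb R^3/\mathbb Z^3$ or $\mathbb R^3$, let $D=\partial_t+v\cdot\nabla_x$, and let $\langle v\rangle=(1+|v|^2)^{1/2}$. We study
$$Df=\beta(t)\,Q(f,f),\qquad Q(f,f)=Q^+(f,f)-\nu_f f, \tag{1.1}$$
where $\beta:[0,\infty)\to[0,1]$ is continuous. The Boltzmann equation is the case $\beta\equiv1$; other coefficients are needed in Section 5. For the kernel $|v-v_*|/4$, Carleman's form of the operator is
$$Q^+(f,g)(v)=\iint\delta_0\big((w-v)\cdot(w'-v)\big)f(w)g(w')\,dw\,dw',\qquad \nu_f(v)=\pi\int|v-w|f(w)\,dw,$$
with $\delta_0$ the Dirac mass.

The measure $d\Sigma=\delta_0((w-v)\cdot(w'-v))\,dv\,dw\,dw'$ is symmetric in $w,w'$, and has the following properties.

- For fixed $v,w$, the point $w'$ runs over the plane $P(v,w)$ through $v$ orthogonal to $w-v$, with measure $dS/|v-w|$.
- For fixed $w,w'$, the point $v$ runs over the sphere with diameter $[w,w']$, with total mass $\pi|w-w'|$.
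- On its support,
$$|v|^2\le|w|^2+|w'|^2,\qquad |w-w'|^2=|w-v|^2+|w'-v|^2. \tag{1.2}$$

A **localized solution** on $[0,T)$ is a continuous $f\ge0$ which satisfies (1.1) along every trajectory, and which on each compact time interval is bounded by some $Ke^{-a|v|^2}$, $a>0$. We put
$$\rho=\int f\,dv,\qquad \rho_W=\int_{\langle v\rangle\ge W}f\,dv,\qquad E=\iint\langle v\rangle^2f_0\,dx\,dv .$$

All cubes have sides parallel to the axes, and functions on $\mathbb T^3$ are extended periodically. If $X$ is a cube of side $\ell$, Hölder's inequality gives
$$\ell^{-3}\int_X|\phi|\le(1+1/\ell)^{3/p}\|\phi\|_{L^p(\Omega)},\qquad1\le p\le\infty. \tag{1.3}$$

For $\phi\ge0$, let $\Gamma\phi$ be the solution of $Df+\beta\nu_\phi f=\beta Q^+(\phi,\phi)$ with $f(0)=f_0$. The local theory is classical (compare [KS]), and we recall it in the form we need.

**Lemma 1.1.** *Let $f_0$ be continuous, with $0\le f_0\le Ke^{-a|v|^2}$.*

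*(i) The iterates $\Gamma^n0$ converge uniformly to a localized solution on an interval $[0,\eta]$, where $\eta>0$ depends only on $K,a$. Localized solutions are unique. Hence there is a maximal one, defined on $[0,T_*)$.*

*(ii) Suppose $f\le Ke^{-a|v|^2}$ on $[0,T)$, $T<\infty$. Let $\tilde f_0\ge0$ be continuous, with $|\tilde f_0-f_0|\le\varepsilon e^{-a|v|^2}$ and $\varepsilon$ small enough. Then $\tilde f$ exists on $[0,T)$, and $|\tilde f-f|\le C\varepsilon e^{-a|v|^2/2}$.*

*(iii) If $E<\infty$, then $\iint\langle v\rangle^2f(t)=E$ for all $t<T_*$. In particular $\|\rho_W(t)\|_1\le EW^{-2}$.*

*(iv) If $\Omega=\mathbb R^3$ and $f_0$ is bounded by a gaussian in $(x,v)$, then so is $f$ on each compact subinterval of $[0,T_*)$.*

**Proof.** On $[0,T]$ put $\|\phi\|_t=\sup_{x,v}e^{a(1-t/(2T))\langle v\rangle^2}|\phi(t)|$. Let $g=\Gamma\phi$ and $\tilde g=\tilde\Gamma\tilde\phi$, where $\tilde\Gamma$ has the datum $\tilde f_0$. Then
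$$(D+\beta\nu_{\tilde\phi})(\tilde g-g)=\beta Q^+(\tilde\phi-\phi,\tilde\phi+\phi)-\beta\nu_{\tilde\phi-\phi}\,g .$$
A centered gaussian $G$ satisfies $Q^+(G,G)=\nu_GG\le C\langle v\rangle G$. Also $\langle v\rangle e^{-\tau\langle v\rangle^2}\le\tau^{-1/2}$. Therefore
$$\|\tilde g-g\|_t\le\|\tilde f_0-f_0\|_0+C_{a,T}\int_0^t\big(\|\phi\|_{t'}+\|\tilde\phi\|_{t'}+\|g\|_{t'}\big)\|\tilde\phi-\phi\|_{t'}\frac{dt'}{\sqrt{t-t'}} .$$
This gives (i), by contraction for short times and by Gronwall's inequality. For (ii), use the norm $\sup_te^{-\Lambda t}\|\cdot\|_t$ with $\Lambda$ large. For small $\varepsilon$, the map $\tilde\Gamma$ is then a contraction of the set of nonnegative functions within distance $e^{-\Lambda T}$ of $f$.

On the torus, (iii) is the usual conservation law. On $\mathbb R^3$, let $E_L=\iint e^{-|x|/L}\langle v\rangle^2f$. Splitting the flux at $|v|=\sqrt L$ gives $|E_L'|\le L^{-1/2}E_L+o(1)$ as $L\to\infty$, locally uniformly in time. Let $L\to\infty$.

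For (iv), take $\psi=\exp\big(\alpha(t)(|v|^2+\min(|x|^2,n))\big)$, with $\alpha(t)=\alpha_0e^{-2t}$ and $\alpha_0$ small. Then $D\psi\le-\alpha|v|^2\psi$, so
$$D(\psi f)+\alpha|v|^2\psi f\le C\langle v\rangle\|\psi f(t)\|_\infty .$$
Hence $\|\psi f(t)\|_\infty\le C+C\int_0^t(t-t')^{-1/2}\|\psi f(t')\|_\infty\,dt'$, with $C$ independent of $n$. Apply Gronwall's inequality and let $n\to\infty$. ∎

Call $(s,p)$ a **Serrin pair** if $3<p\le\infty$ and $2/s+3/p=1$. We use two conditions on a time interval $[0,T)$. The first is
$$\int_0^T\|\rho(t)\|_p^s\,dt<\infty\quad\text{for some Serrin pair.} \tag{S}$$
For the second, let $M(\ell)$ be the supremum of $\int_X\rho(t)\,dx$ over $t<T$ and cubes $X$ of side $\ell$. The condition is
$$\int_0^1\frac{M(\ell)}{\ell^2}\,\log\frac2\ell\;\frac{d\ell}{\ell}<\infty. \tag{N}$$
The ratio $M(\ell)/\ell^2$ is the inverse Knudsen number at scale $\ell$, so (N) says that the gas is transparent at small scales. By (1.3), it holds whenever $\sup_{t<T}\|\rho(t)\|_p<\infty$ for some $p>3$.

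**Main Theorem (Propagation of gaussian localization).** *Let $\beta\equiv1$. Let $f_0$ be continuous, with $0\le f_0\le K_0e^{-a_0|v|^2}$ and $E<\infty$, and let $f$ be the maximal localized solution.*

**I.** *Let $\Omega=\mathbb T^3$ or $\mathbb R^3$, and let $T\le T_*$ be finite. If (S) or (N) holds on $[0,T)$, then $T<T_*$, and for some $K,a>0$*
$$f(t,x,v)\le Ke^{-a|v|^2},\qquad0\le t\le T .$$
*Moreover, if $T_*<\infty$, then for every Serrin pair*
$$\limsup_{t\to T_*}\,(T_*-t)^{1/s}\|\rho(t)\|_p\ge c_pE^{-1/(2s)}, \tag{1.4}$$
*where $c_p>0$ depends only on $p$.*

**II.** *Let $\Omega=\mathbb R^3$ and $f_0\le K_0e^{-a_0(|x|^2+|v|^2)}$. The following are equivalent:*

*(a) condition (S) holds on $[0,T_*)$;*

*(b) $\sup_{t<T_*}\|\rho(t)\|_p<\infty$ for some $p>3$;*

*(c) condition (N) holds on $[0,T_*)$;*

*(d) $T_*=\infty$, and there are $K,a>0$ with $f\le Ke^{-a(|v|^2+|x-tv|^2)}$ for all $t\ge0$.*

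*In this case $f$ scatters: for some $f_\infty$ and $a'>0$,*
$$|f(t,x+tv,v)-f_\infty(x,v)|\le C(1+t)^{-3}e^{-a'(|x|^2+|v|^2)}. \tag{1.5}$$
*It is also stable. If $\tilde f_0\ge0$ is continuous, $|\tilde f_0-f_0|\le\varepsilon e^{-a_0(|x|^2+|v|^2)}$, and $\varepsilon$ is small enough, then $\tilde f$ is global and*
$$|\tilde f-f|\le C\varepsilon\, e^{-a'(|v|^2+|x-tv|^2)}. \tag{1.6}$$

*Remark.* The bound (1.4) has the exponent of Leray's blow-up rate [Ler]. We do not decide whether $T_*$ can be finite, and we do not treat the endpoint $L^\infty_tL^3_x$. On the torus our constants depend on $T$, and we make no claim as $t\to\infty$.

## Section 2. Propagation of Localization I – Polynomial

In Sections 2–4, $f$ is a localized solution of (1.1) on $[0,T)$, with $E<\infty$. The letters $R,V,W$ denote integer powers of $2$, with $V,W\ge1$.

For an interval $I\subset[0,T)$ define
$$\kappa_I(W,R)=\sup\;R^{-2}\int_I\int_B\beta(t')\,\rho_W\big(t',x+(t'-t)v\big)\,dv\,dt' .$$
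The supremum is over $t\in I$, $x\in\Omega$, and velocity cubes $B$ of side $R$. This quantity bounds the number of collisions at relative speed $R$ with particles faster than $W$, averaged over a cone of trajectories. The **optical depth** of $I$ is
$$\Theta(I)=\sup_{W}\sum_{R\le W}\kappa_I(W,R).$$

**Theorem 2.1 (Polynomial Localization).** *There are absolute constants $q\ge11$ and $\kappa_0>0$ with the following property. Put*
$$h=\langle v\rangle^qf,\qquad Y(t)=\iint h^8\,dx\,dv .$$
*If $I$ contains its left endpoint $t_0$ and $\Theta(I)\le\kappa_0$, then $\sup_IY\le4Y(t_0)$.*

We need three lemmas. The first is a weak form of the Radon transform estimates of Oberlin and Stein [OS].

**Lemma 2.2.** *Let $\phi$ be supported in $\{|y|\le3R\}$, and put $\mathcal R\phi(\omega,z)=\int_{y\cdot\omega=z}\phi\,dS$. Then*
$$\int_{S^2}\int_{\mathbb R}|\mathcal R\phi|^4\,dz\,d\omega\le CR^3\|\phi\|_2^4 .$$

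**Proof.** By scaling take $R=1$. For every $\omega$, Cauchy–Schwarz gives $\int|\mathcal R\phi|^2dz\le C\|\phi\|_2^2$. Since $\mathcal R\phi$ vanishes for $|z|>3$, we also have $\sup_z|\mathcal R\phi|^2\le C\int|\partial_z\mathcal R\phi|^2dz$. By the Fourier slice theorem and Plancherel's identity, the integral of the right side over $\omega$ is $C\|\phi\|_2^2$. Multiply the two bounds. ∎

The second lemma concerns the velocity variable only. Absorbing the gain in the loss in a weighted Lebesgue norm is the method of the homogeneous theory [Gus, MV]. The use of Radon transforms for $Q^+$ goes back to Lions [Lio]. What we need in addition is a remainder containing only *squares of velocity averages*.

Let $S_V=\{V\le\langle v\rangle<2V\}$, and let $\mathcal Q_R$ be the standard grid of cubes of side $R$.

**Lemma 2.3 (Collision Lemma).** *There are absolute constants $q\ge11$, $C$, and $\delta\le1/4$, with $\delta$ a power of $2$, such that at every $(t,x)$*
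$$\int\langle v\rangle^qh^7Q^+(f,f)\,dv\le\frac12\int\nu_fh^8\,dv+C\sum_V\sum_{R\le4V/\delta}\ \sum_{B\in\mathcal Q_R}\frac{\rho_{\delta V}}{R^2}\Big(\int_{B\cap S_V}h^4\,dv\Big)^2 .$$

**Proof.** Put
$$\mathcal D=\int\nu_fh^8\,dv=\pi\iint|v-w|f(w)h(v)^8\,dv\,dw .$$
The left side of the lemma is $\int\langle v\rangle^qh(v)^7f(w)f(w')\,d\Sigma$. By symmetry it is at most $2(J_1+J_2+J_3)$, where $J_i$ is the integral over $\Sigma_i$:
$$\begin{aligned}
\Sigma_1&:\ \langle w\rangle\le\delta\langle w'\rangle,\quad\langle v\rangle>2\langle w\rangle;\\
\Sigma_2&:\ \langle w\rangle\le\delta\langle w'\rangle,\quad\langle v\rangle\le2\langle w\rangle;\\
\Sigma_3&:\ \delta<\langle w\rangle/\langle w'\rangle<1/\delta,\quad|w'-v|\le|w-v| .
\end{aligned}$$
We choose $q$ first, and then $\delta$, always with $(1+\delta^2)^{q/2}\le2$.

*The region $\Sigma_1$.* The integrand is $\gamma f(w)h(v)^7h(w')$, where $\gamma=(\langle v\rangle/\langle w'\rangle)^q$. By (1.2), $\langle v\rangle^2\le(1+\delta^2)\langle w'\rangle^2$, so $\gamma\le2$.

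For any plane $P$ and $r>0$, polar coordinates give
$$\int_{P\cap\{\langle y\rangle\ge r\}}\langle y\rangle^{-q}\,dS\le\frac{2\pi}{q-2}\,r^{2-q}.$$
Use this with $r=\langle v\rangle/\sqrt{1+\delta^2}$. Since $|v-w|\ge\langle v\rangle-\langle w\rangle\ge\langle v\rangle/2$, we get
$$\frac1{|v-w|}\int_{P(v,w)}\gamma1_{\Sigma_1}\,dS\le\frac{4\pi\langle v\rangle^2}{(q-2)|v-w|}\le\frac{16}{q-2}\,\pi|v-w| .$$
By Hölder's inequality,
$$J_1\le\Big(\int_{\Sigma_1}\gamma f(w)h(v)^8d\Sigma\Big)^{7/8}\Big(\int_{\Sigma_1}\gamma f(w)h(w')^8d\Sigma\Big)^{1/8}\le\Big(\frac{16\mathcal D}{q-2}\Big)^{7/8}(2\mathcal D)^{1/8}.$$
In the second factor we integrated in $v$ first. Fix $q\ge11$ so large that $J_1\le\mathcal D/12$.

*The region $\Sigma_2$.* The integrand is at most $2^qf(w')h(v)^7h(w)$. Here $|v-w'|\ge(1-2\delta)\langle w'\rangle$, and so
$$|v-w|\le3\langle w\rangle\le6\delta|v-w'| .$$
For fixed $v,w'$, the point $w$ is thus confined to a disc of area $36\pi\delta^2|v-w'|^2$. The same use of Hölder's inequality gives
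$$J_2\le2^q(36\delta^2\mathcal D)^{7/8}\mathcal D^{1/8}.$$
Fix $\delta$ so small that $J_2\le\mathcal D/12$.

*The region $\Sigma_3$.* Now $\langle v\rangle\le C\langle w'\rangle$. Put
$$H(v,w)=|v-w|^{-2}\int_{P(v,w)}h(w')1_{\Sigma_3}\,dS .$$
By Young's inequality,
$$J_3\le C\iint|v-w|f(w)h(v)^7H\,dv\,dw\le\frac{\mathcal D}{12}+C\int f(w)\int|v-w|H^8\,dv\,dw. \tag{2.1}$$

Fix $w$, and let $R\le|v-w|<2R$. By (1.2), the points $w'$ which contribute to $H$ lie in
$$U=\{w':\ R\le|w'-w|\le3R,\ \ \delta<\langle w\rangle/\langle w'\rangle<1/\delta\}.$$
Cauchy–Schwarz gives $H^2\le CR^{-2}\int_{P(v,w)}h^21_U\,dS$. Write $v=w+z\omega$. Then $dv=z^2dz\,d\omega$, and $P(v,w)=\{y:(y-w)\cdot\omega=z\}$. Lemma 2.2, applied to a translate of $h^21_U$, yields
$$\int_{R\le|v-w|<2R}|v-w|H^8\,dv\le CR^{3}\cdot R^{-8}\cdot R^3\Big(\int_Uh^4\Big)^2=\frac C{R^2}\Big(\int_Uh^4\Big)^2 .$$

The set $U$ meets at most $C$ of the sets $B\cap S_V$ with $B\in\mathcal Q_R$. If it meets such a set at $w'$, then $\langle w\rangle>\delta V$ and $R\le|w|+|w'|\le4V/\delta$. Apply Cauchy–Schwarz to these finitely many pieces, sum over $R$, and insert the result in (2.1). ∎

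The third lemma is where the cones appear. It is a Schur test, of the kind used in Kato's theory of smooth perturbations [Kat].

**Lemma 2.4 (Cone Lemma).** *Let $\alpha\ge0$ be a function on $I\times\Omega$, and let $0\le g\in L^2(\Omega\times B)$. Then*
$$\int_I\int_\Omega\alpha\Big(\int_Bg(x-tv,v)\,dv\Big)^2dx\,dt\le\|g\|_2^2\ \sup_{t\in I,\,x}\int_I\int_B\alpha\big(t',x+(t'-t)v\big)\,dv\,dt' .$$

**Proof.** The adjoint of $g\mapsto\sqrt\alpha\int_Bg(x-tv,v)\,dv$ sends $\phi$ to $\int_I(\sqrt\alpha\,\phi)(t,x+tv)\,dt$. Write $z=(t,x+tv)$ and $z'=(t',x+t'v)$. Expand the squared norm of this function, and use
$$2\sqrt{\alpha(z)\alpha(z')}\,|\phi(z)\phi(z')|\le\phi(z)^2\alpha(z')+\phi(z')^2\alpha(z).$$
By symmetry, the squared norm is at most $\int\phi(z)^2\alpha(z')\,dt\,dt'\,dx\,dv$. After the translation $x\mapsto x-tv$, this is at most $\|\phi\|_2^2$ times the supremum in the statement. ∎

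**Proof of Theorem 2.1.** Since $\Theta$ increases with $I$, we may take $I$ compact. Along trajectories,
$$Dh^8=8\beta\langle v\rangle^qh^7Q^+(f,f)-8\beta\nu_fh^8. \tag{2.2}$$
Let $\mathcal G$ and $\mathcal L$ be the integrals over $I\times\Omega\times\mathbb R^3$ of the gain and the loss in (2.2). Both are finite, because the gaussian bound on $I$ makes each integrand at most $Cf$.

Integrating (2.2) gives $\mathcal L\le Y(t_0)+\mathcal G$. Lemma 2.3 gives $\mathcal G\le\frac12\mathcal L+\mathcal E$, where
$$\mathcal E=C\sum_V\sum_{R\le4V/\delta}\sum_{B\in\mathcal Q_R}R^{-2}\int_I\int_\Omega\beta\rho_{\delta V}\Big(\int_{B\cap S_V}h^4\,dv\Big)^2dx\,dt .$$
Hence $\mathcal G\le Y(t_0)+2\mathcal E$.

Now introduce the maximal function $g(x,v)=\sup_{t\in I}h^4(t,x+tv,v)$. Dropping the loss in (2.2), we find that $g\in L^2$ and
$$\sup_IY\le\|g\|_2^2\le Y(t_0)+\mathcal G\le2Y(t_0)+2\mathcal E. \tag{2.3}$$

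We have $h^4(t,x,v)\le g(x-tv,v)$. Apply Lemma 2.4 to $g1_{S_V}$ on each cube. With $W=\max(1,\delta V)$, so that $\rho_{\delta V}=\rho_W$, we obtain
$$\mathcal E\le C\sum_V\|g1_{S_V}\|_2^2\sum_{R\le4W/\delta^2}\kappa_I(W,R).$$
Dividing a cube into eight shows that $\kappa_I(W,2R)\le2\kappa_I(W,R)$. The inner sum is therefore at most $C\Theta(I)$, and $\mathcal E\le C\Theta(I)\|g\|_2^2$. Choose $\kappa_0$ with $C\kappa_0\le1/4$. Then (2.3) gives $\|g\|_2^2\le4Y(t_0)$. ∎

Next we pass to a pointwise bound. The argument uses Duhamel's formula twice, in the manner of [Guo], together with an $L^2_v$ to $L^\infty_v$ bound for the gain of the type used in [DW].

**Proposition 2.5.** *If $T<\infty$ and $\sup_{t<T}Y(t)<\infty$, then $\langle v\rangle^5f$ is bounded on $[0,T)$.*

**Proof.** For $g\ge0$ and fixed $v$, let $\Phi(\omega)=\int_0^\infty g(v+r\omega)\,r\,dr$. In polar coordinates about $v$,
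$$Q^+(g,g)(v)=\iint\delta_0(\omega\cdot\omega')\Phi(\omega)\Phi(\omega')\,d\omega\,d\omega'\le2\pi\int\Phi^2d\omega\le2\pi^2\|\langle\cdot\rangle g\|_2^2 .$$
The last step is Cauchy–Schwarz, with $\int_0^\infty\langle v+r\omega\rangle^{-2}dr\le\pi$. Since $\langle v\rangle\le\langle w\rangle\langle w'\rangle$ by (1.2), it follows that
$$\langle v\rangle^kQ^+(f,f)\le G_k(t,x):=2\pi^2\|\langle\cdot\rangle^{k+1}f(t,x,\cdot)\|_2^2. \tag{2.4}$$

As $q\ge11$, Hölder's inequality gives $G_8\le C\|h\|_{L^8_v}^2$. So $G_8(t)$ is bounded in $L^4(\Omega)$. Dropping the loss term,
$$\langle v\rangle^6f(t,x,v)\le\langle v\rangle^{-2}\Big(C+\int_0^tG_8(t-\tau,x-\tau v)\,d\tau\Big).$$
By (1.3), the $L^2$ norm of $v\mapsto G_8(t-\tau,x-\tau v)$ on any unit cube is at most $C(1+1/\tau)^{3/4}$. This is integrable on $(0,T)$, and $\langle v\rangle^{-4}$ is summable over unit cubes. Hence $\|\langle\cdot\rangle^6f(t,x,\cdot)\|_2$ is bounded in $(t,x)$.

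In other words, $G_5$ is bounded. Integrate (2.4), with $k=5$, along trajectories. ∎

## Section 3. Propagation of Localization II – Gaussian

**Theorem 3.1 (Gaussian Localization).** *Let $T<\infty$, and suppose $f\le K_5\langle v\rangle^{-5}$ on $[0,T)$. Then $f\le Ke^{-a|v|^2}$ on $[0,T)$ for some $K,a>0$, and $f$ extends as a localized solution beyond $T$.*

As in [Car, GPV] we use a barrier. For $A>0$ and $L\ge1$ let
$$b(v)=A\langle v\rangle^{-5}e^{-|v|^2/L^2}.$$
The polynomial factor lets us fix the amplitude $A$ first, and then make the quadratic part of the gain small by taking $L$ large. No gaussian moment is needed as an input.

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that, if $0\le\phi\le b$ and $|v|\ge2L$, then*
$$Q^+(\phi,\phi)(v)\le C_1\Big(\frac{L^2}{|v|^2}\,\nu_\phi(v)+\frac AL\Big)b(v).$$

**Proof.** By (1.2) and symmetry, we may restrict to $|w'|\ge|v|/\sqrt2$ at the cost of a factor $2$. There $\langle w'\rangle^{-5}\le C\langle v\rangle^{-5}$.

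By (1.2) again, the squared distance of $P(v,w)$ from the origin is at least $|v|^2-|w|^2$. Hence
$$\int_{P(v,w)}e^{-|w'|^2/L^2}dS\le\pi L^2e^{(|w|^2-|v|^2)/L^2},$$
and therefore
$$Q^+(\phi,\phi)(v)\le CL^2b(v)\int\frac{\phi(w)e^{|w|^2/L^2}}{|v-w|}\,dw .$$

For $|w|\le L$ we have $|v-w|\ge|v|/2$, so this part of the integral is at most $C|v|^{-2}\nu_\phi(v)$. The mean of $|v-w|^{-1}$ over the sphere $|w|=r$ is at most $1/r$. So the remaining part is at most $A\int_{|w|>L}|w|^{-6}dw=CAL^{-3}$. ∎

**Proof of Theorem 3.1.** Let $f_0\le K_0e^{-a_0|v|^2}$, and put $n_0=2\sqrt{C_1}$. Choose $A\ge2K_5e^{n_0^2}$ so large that $f_0\le\frac A4\langle v\rangle^{-5}e^{-a_0|v|^2/2}$. Then choose $L\ge1$ with $L^2\ge2/a_0$ and $L\ge4C_1AT$. In particular $f_0\le b/4$.

For $0\le\phi\le b$, Lemma 3.2 gives
$$Q^+(\phi,\phi)\le\Big(\frac{\nu_\phi}4+\frac1{4T}\Big)b\qquad\text{when }|v|\ge n_0L. \tag{3.1}$$
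The ratio $Q^+(b,b)/b$ is bounded on $|v|\le n_0L$. So there is also a constant $C_2=C_2(A,L,T)$ with
$$Q^+(\phi,\phi)\le(\tfrac14\nu_\phi+C_2)\,b\qquad\text{for all }v. \tag{3.2}$$

*First, if $f\le b$ on $[0,t]$ with $t<T$, then $f\le\frac34b$ there.* For $|v|\le n_0L$ this follows from the polynomial bound and the choice of $A$. For $|v|\ge n_0L$, insert (3.1) in Duhamel's formula. Since $\int_0^te^{-\int_{t'}^t\beta\nu_f}\beta\nu_f\,dt'\le1$, we get $f\le\frac14b+\frac14b+\frac14b$.

*Second, if $f(t_0)\le\frac34b$, then the solution exists and satisfies $f\le b$ on $[t_0,t_0+\eta]$, with $\eta>0$ independent of $t_0$.* Start the iteration of Lemma 1.1(i) at $t_0$. If $0\le\phi\le b$, then (3.2) gives, along each trajectory,
$$\Gamma\phi\le\tfrac34b\,e^{-\int\beta\nu_\phi}+\tfrac14b\big(1-e^{-\int\beta\nu_\phi}\big)+C_2\eta\, b .$$
This is at most $b$ when $\eta\le1/(4C_2)$. So all iterates lie below $b$. If $\eta$ is also less than the time given by Lemma 1.1(i) for $K=A$ and $a=L^{-2}$, they converge to the solution.

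Alternating these two statements, we pass the time $T$ in finitely many steps. ∎

Combining Theorem 2.1, Proposition 2.5 and Theorem 3.1, we obtain:

**Corollary 3.3.** *If $T<\infty$ and $\Theta([t_0,T))\le\kappa_0$ for some $t_0<T$, then $f$ extends as a localized solution beyond $T$. In particular it has a uniform gaussian bound on $[0,T]$.*

## Section 4. Optical Depth

It remains to estimate $\Theta$. As $v$ runs over a cube of side $R$, the point $x+(t'-t)v$ runs over a cube of side $\ell=R|t'-t|$. Thus
$$\kappa_I(W,R)=\sup\;R\int_Im(t')\,dt', \tag{4.1}$$
where $m(t')$ is the mean of $\beta\rho_W(t')$ over that cube.

**Theorem 4.1.** *Let $(s,p)$ be a Serrin pair, and let*
$$N=\sup_{y>0}\ y\,\big|\{t\in I:\|\beta\rho(t)\|_p>y\}\big|^{1/s}$$
*be the weak $L^s$ norm of $\|\beta\rho(t)\|_p$ on $I$. Then*
$$\Theta(I)\le C_p\,(N^{2s}E)^{1/(2s+1)}+16E|I| .$$

**Proof.** By (1.3) and Lemma 1.1(iii), treating $\ell\le1$ and $\ell>1$ separately,
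$$m(t')\le8\min\big\{\ell^{-3/p}\|\beta\rho(t')\|_p,\ \ell^{-3}EW^{-2}\big\}+8EW^{-2}.$$
Since $1-3/p-1/s=1/s>0$, rearrangement gives
$$\int_{I\cap\{|t'-t|\le\tau\}}|t'-t|^{-3/p}\|\beta\rho(t')\|_p\,dt'\le C_pN\tau^{1/s}.$$

Let $\sigma>0$. Use the first entry of the minimum for $|t'-t|\le\sigma/R^2$, and the second elsewhere. Because $1-3/p=2/s$, the powers of $R$ cancel in the first term, and
$$\kappa_I(W,R)\le C_pN\sigma^{1/s}+8E\,\frac{R^2}{W^2}\,\sigma^{-2}+8E|I|\frac R{W^2}.$$
Optimizing in $\sigma$,
$$\kappa_I(W,R)\le C_p\Big(N^{2s}E\,\frac{R^2}{W^2}\Big)^{1/(2s+1)}+8E|I|\frac R{W^2}.$$
The sum over $R\le W$ is geometric. ∎

To treat condition (N), define, for a nondecreasing function $M\ge0$ and $0<d\le1$,
$$\mathcal J(M,d)=\sup_W\sum_{R\le W}\int_0^{Rd}\min\big\{\ell^{-3}M(\ell),\ (1+1/\ell)^3EW^{-2}\big\}\,d\ell .$$
Take $\ell$ as the variable of integration in (4.1). With $M$ as in (N), we get
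$$\Theta(I)\le2\mathcal J(M,|I|)\qquad\text{when }|I|\le1. \tag{4.2}$$

**Lemma 4.2.** *Let $M$ be finite and satisfy (N). Let $M_j\le M$ and $d_j\le1$. If $d_j\to0$, or if $M_j\to0$ pointwise, then $\mathcal J(M_j,d_j)\to0$.*

**Proof.** Fix $W$. A given $\ell\le W$ occurs in at most $\log_2(2W/\ell)$ of the integrals. If $\ell\le W^{-1/2}$, this number is at most $3\log_2(2/\ell)$. Use the first entry of the minimum for such $\ell$, and the second for $W^{-1/2}<\ell\le W$. The sum over $R$ is then at most
$$3\int_0^{W^{-1/2}}\ell^{-3}M(\ell)\log_2\frac2\ell\,d\ell+CE\,\frac{\log(2W)}W .$$
This tends to zero as $W\to\infty$, uniformly in $j$. For each of the finitely many remaining values of $W$, the sum tends to zero as $j\to\infty$ by dominated convergence. ∎

**Proof of the Main Theorem – I.** Let $I=[t_0,T)$ and let $t_0\to T$.

Under (S), the weak norm $N$ is at most $(\int_I\|\rho\|_p^s)^{1/s}$, which tends to zero. Theorem 4.1 gives $\Theta(I)\to0$. Under (N), the same conclusion follows from (4.2) and Lemma 4.2. In both cases Corollary 3.3 applies.

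For (1.4), define $c_p$ by $C_p\,c_p^{2s/(2s+1)}=\kappa_0/2$. If (1.4) fails, then $N\le c_pE^{-1/(2s)}$ on $[t_0,T_*)$ for $t_0$ close to $T_*$. Theorem 4.1 then gives $\Theta([t_0,T_*))\le\kappa_0$ for some $t_0$. By Corollary 3.3, this contradicts the maximality of $T_*$. ∎

*Remark 4.3.* The proof under (S) applies to every coefficient $\beta$, with $\beta\rho$ in place of $\rho$.

## Section 5. How to deal with long times

Now let $\Omega=\mathbb R^3$, and let $f$ be as in Part II. We pass to a uniformly expanding frame, a device which goes back to Nikol'skii [Nik]. For $\lambda\in\{1,2\}$ put $\zeta=1+\lambda t$ and
$$\tau=\frac t\zeta,\qquad y=\frac x\zeta,\qquad u=u_\lambda=\zeta v-\lambda x,\qquad F(\tau,y,u)=f(t,x,v).$$
The half line $t\ge0$ becomes the interval $0\le\tau<1/\lambda$.

Since $u_\lambda=v-\lambda(x-tv)$, the form $|u_1|^2+|u_2|^2$ is comparable to $|v|^2+|x-tv|^2$. So the bound in (d) holds exactly when $F$ has a uniform gaussian bound in $u$ for both values of $\lambda$.

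**Lemma 5.1.** *On the image of $[0,T_*)$, the function $F$ is a localized solution of (1.1) with $\beta(\tau)=(1-\lambda\tau)_+^2$, and $E_F:=\iint\langle u\rangle^2F(0)$ is finite. For every Serrin pair,*
$$\int\|\beta\rho_F\|_p^s\,d\tau=\int\|\rho\|_p^s\,dt .$$

**Proof.** Along a trajectory, $u$ and $y-\tau u=x-tv$ are constant, so trajectories go to trajectories. We have $d\tau=\zeta^{-2}dt$ and $1-\lambda\tau=1/\zeta$. By Galilean invariance and homogeneity,
$$Q(F,F)(u)=\zeta^4Q(f,f)(v). \tag{5.1}$$
This gives (1.1) with $\beta=\zeta^{-2}$. Localization of $F$ and finiteness of $E_F$ follow from Lemma 1.1(iv).

Finally, $\beta\rho_F(\tau,y)=\zeta\rho(t,\zeta y)$. Its $L^p$ norm is $\zeta^{1-3/p}\|\rho\|_p=\zeta^{2/s}\|\rho\|_p$, and the identity follows. ∎

Under (b) or (c), no decay in time is assumed. The smallness we need comes from the entropy.

**Lemma 5.2.** *Suppose $T_*=\infty$. For every $\ell$, the supremum of $\int_X\rho(t)\,dx$ over cubes $X$ of side $\ell$ tends to zero as $t\to\infty$.*

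**Proof.** Take $\lambda=1$ and $G=e^{-|v|^2-|u|^2}$, so that $DG=Q(G,G)=0$. The $H$-theorem gives $\iint f\log f\le\iint f_0\log f_0$. To justify it where $f$ vanishes, differentiate the entropy of $f+\varepsilon G$. By Lemma 1.1(iv), the terms which lack the usual sign are $O(\varepsilon|\log\varepsilon|)$ on compact time intervals.

By Lemma 1.1(iii), applied to $f$ and to $F$, the integral $\iint(|v|^2+|u|^2)f$ is bounded in time. Also $-f\log f\le(|v|^2+|u|^2)f+G$. Hence $\iint f\log_+f\le C$ for all $t$.

Let $\Lambda>1$. The set $\{x\in X,\ |u|\le\Lambda\}$ has measure $C\ell^3\Lambda^3(1+t)^{-3}$. Separating the regions $|u|>\Lambda$ and $f>\Lambda$, we get
$$\int_X\rho(t)\,dx\le\frac{E_F}{\Lambda^2}+\frac C{\log\Lambda}+\frac{C\ell^3\Lambda^4}{(1+t)^3}.$$
Let $t\to\infty$, and then $\Lambda\to\infty$. ∎

**Completion of the Proof of the Main Theorem.**

*(d) implies (a) and (b), and (b) implies (c).* From (d) we get $\|\rho(t)\|_\infty\le C(1+t)^{-3}$. This gives (a) and (b) with $p=\infty$. That (b) implies (c) was noted in Section 1.

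*(a) implies (d).* Part I gives $T_*=\infty$. By Lemma 5.1 and Remark 4.3, $F$ has a uniform gaussian bound on $[0,1/\lambda)$, for $\lambda=1$ and for $\lambda=2$. This is (d).

*(c) implies (d).* Again $T_*=\infty$ by Part I. Fix $\lambda$, and let $I_j$ be the interval of $\tau$ on which $2^j\le\zeta\le2^{j+1}$. There $\beta\le4^{-j}$, and $|I_j|\le2^{-j-1}$. Let $M_j(\ell)$ be the supremum of the mass of $f$ in cubes of side $\ell$, over the corresponding times $t$. Then $M_j\le M$, and $M_j\to0$ pointwise by Lemma 5.2.

During $I_j$, the mass of $F$ in a cube of side $\ell$ is at most $M_j(2^{j+1}\ell)$. So (4.1), written for $F$, gives
$$\begin{aligned}
\kappa_{I_j}(W,R)&\le2\int_0^{R|I_j|}4^{-j}\ell^{-3}\min\{M_j(2^{j+1}\ell),\,E_FW^{-2}\}\,d\ell\\
&\le8\int_0^R\ell^{-3}\min\{M_j(\ell),\,E_FW^{-2}\}\,d\ell .
\end{aligned}$$
Thus $\Theta(I_j)\le8\mathcal J(M_j,1)$, with $E_F$ in place of $E$. By Lemma 4.2, $\Theta(I_j)\le\kappa_0$ for all large $j$.

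Apply Theorem 2.1 to $F$ on these intervals in succession. It gives $Y\le C4^j$ on $I_j$. By Hölder's inequality in $u$,
$$\|\beta\rho_F\|_8\le C4^{-j}Y^{1/8}\le C\qquad\text{on }I_j .$$
So $\beta\rho_F$ satisfies (S) on $[0,1/\lambda)$, with the Serrin pair $(16/5,8)$. Remark 4.3 gives the uniform gaussian bound for $F$. This holds for both values of $\lambda$, and (d) follows.

*Scattering.* Under (d) we have $F\le Ke^{-a_1|u|^2}$ for both values of $\lambda$, with some $a_1>0$. By (5.1),
$$|Q(f,f)|\le C(1+t)^{-4}e^{-a_1|u_\lambda|^2/2},\qquad\lambda=1,2 .$$
Take the geometric mean of the two bounds and integrate along trajectories. This gives (1.5).

*Stability.* Decrease $a_1$ if necessary, so that $|\tilde F(0)-F(0)|\le\varepsilon e^{-a_1|u|^2}$. For each $\lambda$, Lemma 1.1(ii) gives a solution $\tilde F$ on $[0,1/\lambda)$ with $|\tilde F-F|\le C\varepsilon e^{-a_1|u|^2/2}$. By Lemma 5.1 and uniqueness, $\tilde F$ is the transform of $\tilde f$ for as long as $\tilde f$ exists. The geometric mean of the two bounds gives (1.6) on the lifespan of $\tilde f$. In particular $\tilde f$ has a uniform gaussian bound there, so it is global by Lemma 1.1(i). ∎

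## References

[BGGL] C. Bardos, I. M. Gamba, F. Golse, C. D. Levermore, *Global solutions of the Boltzmann equation over $\mathbb R^D$ near global Maxwellians with small mass*, Comm. Math. Phys. 346 (2016).

[Bob] A. V. Bobylev, *Moment inequalities for the Boltzmann equation and applications to spatially homogeneous problems*, J. Stat. Phys. 88 (1997).

[Car] T. Carleman, *Problèmes mathématiques dans la théorie cinétique des gaz*, Almqvist & Wiksell, 1957.

[CS] E. Carlen, A. Soffer, *Propagation of localization, optimal entropy production and convergence rates for the central limit theorem*, arXiv:1106.2256.

[DHM] Y. Deng, Z. Hani, X. Ma, *Long time derivation of the Boltzmann equation from hard sphere dynamics*, arXiv:2408.07818.

[DV] L. Desvillettes, C. Villani, *On the trend to global equilibrium for spatially inhomogeneous kinetic systems: the Boltzmann equation*, Invent. Math. 159 (2005).

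[DW] R. Duan, Y. Wang, *The Boltzmann equation with large-amplitude initial data in bounded domains*, Adv. Math. 343 (2019).

[GHS] W. Golding, C. Henderson, L. Silvestre, *Pointwise bounds and obstructions to blowup for the Landau and Boltzmann equations*, arXiv:2605.20426.

[GMM] M. P. Gualdani, S. Mischler, C. Mouhot, *Factorization of non-symmetric operators and exponential H-theorem*, arXiv:1006.5523.

[GPV] I. M. Gamba, V. Panferov, C. Villani, *Upper Maxwellian bounds for the spatially homogeneous Boltzmann equation*, arXiv:math/0701081.

[Guo] Y. Guo, *Decay and continuity of the Boltzmann equation in bounded domains*, Arch. Ration. Mech. Anal. 197 (2010).

[Gus] T. Gustafsson, *Global $L^p$-properties for the spatially homogeneous Boltzmann equation*, Arch. Ration. Mech. Anal. 103 (1988).

[HJKLP] L. He, J.-C. Jiang, J.-I. Kim, D. Lee, S. Park, *A kinetic concentration criterion for large-data Boltzmann dynamics*, arXiv:2610.12093.

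[IlS] R. Illner, M. Shinbrot, *The Boltzmann equation: global existence for a rare gas in an infinite vacuum*, Comm. Math. Phys. 95 (1984).

[IMS] C. Imbert, C. Mouhot, L. Silvestre, *Decay estimates for large velocities in the Boltzmann equation without cutoff*, arXiv:1804.06135.

[IS] C. Imbert, L. Silvestre, *Global regularity estimates for the Boltzmann equation without cut-off*, J. Amer. Math. Soc. 35 (2022).

[JSWZZ] N. Jiang, F. Shao, D. Wei, Z. Zhang, K. Zhou, *On blow-up for the cut-off Boltzmann equation with very hard potentials*, arXiv:2611.02970.

[Kat] T. Kato, *Wave operators and similarity for some non-selfadjoint operators*, Math. Ann. 162 (1966).

[KS] S. Kaniel, M. Shinbrot, *The Boltzmann equation I. Uniqueness and local existence*, Comm. Math. Phys. 58 (1978).

[Ler] J. Leray, *Sur le mouvement d'un liquide visqueux emplissant l'espace*, Acta Math. 63 (1934).

[Lio] P.-L. Lions, *Compactness in Boltzmann's equation via Fourier integral operators and applications I*, J. Math. Kyoto Univ. 34 (1994).

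[MV] C. Mouhot, C. Villani, *Regularity theory for the spatially homogeneous Boltzmann equation with cut-off*, Arch. Ration. Mech. Anal. 173 (2004).

[Nik] A. A. Nikol'skii, *The three-dimensional expansion-contraction of a rarefied gas with power-law interaction functions*, Soviet Phys. Dokl. 8 (1964).

[OS] D. M. Oberlin, E. M. Stein, *Mapping properties of the Radon transform*, Indiana Univ. Math. J. 31 (1982).

[Pro] G. Prodi, *Un teorema di unicità per le equazioni di Navier–Stokes*, Ann. Mat. Pura Appl. 48 (1959).

[Ser] J. Serrin, *On the interior regularity of weak solutions of the Navier–Stokes equations*, Arch. Ration. Mech. Anal. 9 (1962).

[Zhu] Y. Zhu, *Unconditional pointwise bounds for the hard-sphere Boltzmann equation in space dimension one*, arXiv:2612.02164.
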